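\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\im}{\operatorname{im}}

\title{Barriers for Linear Rank Methods:\\ Arithmetic Formulas and Two-Slice Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many lower bounds in algebraic complexity come from linear rank methods. A polynomial is mapped linearly to a matrix, and the rank of this matrix is divided by the rank that one unit of computation can contribute. Efremenko, Garg, Oliveira and Wigderson (ITCS~2018) limited the power of such arguments for tensor rank and Waring rank, but their barrier leaves room for superpolynomial lower bounds in general models of computation.

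We prove a barrier for general arithmetic formulas. Over any infinite field, every linear map from $n$-variate polynomials of degree at most $d$ to matrices of any size attains a third of its maximum rank on a polynomial with a formula of size $n^{O(1)}d^{O(\log\log d)}$. Hence such arguments give no superpolynomial formula lower bound in degree $d\le n^{O(1/\log\log n)}$, and none beyond $n^{O(\log\log n)}$ in polynomial degree. We also show that they certify at most $O(dm)$ for the two-slice rank of $d$-tensors of side $m$, which Brand, Kaski and Wang proposed as a route to superlinear circuit lower bounds. The barriers do not cover nonlinear maps, or arguments that exploit a rank gap of a factor at most three.
\end{abstract}

\maketitle

\section{Introduction}

The partial derivatives of Nisan and Wigderson~\cite{NW97}, shifted partial derivatives~\cite{GKKS14}, and the lopsided flattenings of Limaye, Srinivasan and Tavenas~\cite{LST21} share one pattern. One chooses a linear map $\Phi$ from polynomials to matrices, called a \emph{rank method}. One then proves that $\rk\Phi(f)\le\rho\cdot\operatorname{cost}(f)$ for every $f$ in the model at hand, and concludes for a target polynomial $g$ that
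\begin{equation}\label{eq:ratio}
\operatorname{cost}(g)\ \ge\ \rk\Phi(g)/\rho\,.
\end{equation}
The matrices may be arbitrarily large, and $\Phi$ need not be explicit. In spite of this freedom, rank methods have unconditional limits. Throughout the paper $\F$ is an infinite field and logarithms are binary.

\begin{theorem}[Efremenko, Garg, Oliveira and Wigderson {\cite[Theorem~1.1]{EGOW18}}]\label{thm:egow}
If a rank method $\Phi$ on $(\F^m)^{\otimes d}$ has rank at most $\rho$ on all rank-one tensors, then $\rk\Phi(f)\le 2^dm^{\lfloor d/2\rfloor}\rho$ for every tensor $f$.
\end{theorem}

For $d=3$, tensor rank and multiplicative complexity agree up to a constant factor, so Theorem~\ref{thm:egow} rules out superlinear bounds. For larger $d$ it says much less about general computation, since a lower bound of $m^{\lfloor d/2\rfloor}$ is far more than one needs. Two approaches in particular remain open.

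The first aims at \emph{formulas}. Iterated multiplication of $d$ matrices of size $n\times n$ has formulas of size $n^{O(\log d)}$, and this is widely expected to be optimal. The constant-depth lower bounds of~\cite{LST21} for this polynomial use a rank method in low degree. In low degree, moreover, general formulas can be made set-multilinear~\cite{Raz13}. It is therefore natural to seek a better map $\Phi$ that removes the depth restriction.

The second aims at \emph{circuits}. The \emph{two-slice rank} $R_{d-2,1,1}(f)$ of a $d$-tensor $f$ is the least number of terms $\alpha\beta g$ that sum to $f$. Here $\alpha$ and $\beta$ are linear forms on two of the modes, which may depend on the term, and $g$ is a tensor on the other modes. Brand, Kaski and Wang~\cite{BKW26} showed that for constant $d$ this partition rank bounds multiplicative complexity from below, up to a constant factor. A parameter count shows that it can be as large as $m^2/3$, so one may look for a rank method that certifies a superlinear value.

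\subsection*{Our Results}
We prove barriers for both approaches. An arithmetic formula is a binary tree of addition and multiplication gates whose leaves are variables or constants. We write $F(f)$ for the least number of leaves in a formula for $f$.

\begin{theorem}[Main; Barrier for arithmetic formulas]\label{thm:main}
There is an absolute constant $\kappa$ such that the following holds for every infinite field $\F$ and all $n\ge2$, $d\ge1$. For every linear map $\Phi$ from $\F[X_1,\dots,X_n]_{\le d}$ to matrices over $\F$, there is a polynomial $f$ in this space with
\[
F(f)\le n^{\kappa}\,d^{\,\kappa\log(2+\log d)}
\qquad\text{and}\qquad
\rk\Phi(f)\ge\tfrac13\max_g\rk\Phi(g)\,.
\]
The same holds for the space $\F[X_1,\dots,X_n]_d$ of homogeneous polynomials.
\end{theorem}

When the cost is formula size, the right-hand side of \eqref{eq:ratio} is thus at most $3F(f)$, whatever the target $g$. For $d\le n^{O(1/\log\log n)}$ this is polynomial in $n$. For constant $d$ it is $O_d(n^\kappa)$, with an exponent that does not grow with $d$. For $d=n^{O(1)}$ it is $n^{O(\log\log n)}$, so \eqref{eq:ratio} cannot show that the known $n^{O(\log n)}$-size formulas for the determinant are optimal. Algebraic branching programs, determinants and circuits all simulate formulas, so the barrier applies to these models as well.

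For two-slice rank we obtain a bound that is linear in both the side and the order.

\begin{theorem}[Barrier for two-slice rank]\label{thm:twoslice}
Let $\F$ be infinite and $d\ge3$. If a rank method $\Phi$ on $(\F^m)^{\otimes d}$ has rank at most $\rho$ on all tensors of two-slice rank one, then $\rk\Phi(f)\le312\,dm\,\rho$ for every tensor $f$.
\end{theorem}

Composing with the multiplication map $(\F^m)^{\otimes d}\to\F[X_1,\dots,X_m]_d$ gives the same barrier for the polynomial analogue of two-slice rank, the two-slice strength of~\cite{BKW26}.

\begin{remark}
For $d=n^{\Omega(1)}$ the bound of Theorem~\ref{thm:main} is slightly superpolynomial, and we do not know whether it can be made polynomial. The formulas cannot always be chosen multilinear: Raz's $n^{\Omega(\log n)}$ bound for multilinear formulas~\cite{Raz06} uses a rank method, namely the direct sum of the coefficient matrices over all balanced partitions of the variables.
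\end{remark}

\subsection*{Overview of Techniques and a Proof of Theorem~\ref{thm:main}}
Let $\Phi\colon\mathcal V\to\Hom(M,N)$ be a rank method on a vector space $\mathcal V$, with $M$ and $N$ finite-dimensional. For $X\subseteq\mathcal V$ put
\[
\rk_\Phi(X)=\max_{x\in X}\rk\Phi(x)\,,\qquad
\nu_\Phi(X)=\min\{\codim K+\dim C:\ \Phi(X)K\subseteq C\}\,,
\]
where $K\subseteq M$ and $C\subseteq N$ range over subspaces. Clearly $\rk_\Phi\le\nu_\Phi$. The number $\nu_\Phi(X)$ is the noncommutative rank of the span of $\Phi(X)$~\cite{FR04}. We say that $X$ \emph{$\gamma$-dominates} a subspace $U\subseteq\mathcal V$ if $\nu_\Phi(U)\le\gamma\rk_\Phi(X)$ for \emph{every} rank method $\Phi$ on $\mathcal V$. We do not require $X\subseteq U$.

Let $V$ be a subspace of a commutative $\F$-algebra, with $1\in V$. A product of subspaces, such as $V^d$, means the span of the products of their elements. The \emph{$V$-size} of an element is the least number of leaves in a formula for it whose leaves are elements of $V$. Let $s(n,d)$ be the least $s$ such that, for every such algebra and every such $V$ with $\dim V\le n$, the elements of $V$-size at most $s$ $3$-dominate $V^d$. This function is monotone in both arguments. Every subspace $2$-dominates itself (see Section~\ref{sec:walks}), so $s(n,d)\le dn^d$.

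Theorem~\ref{thm:main} follows from two recurrences. The first lowers the degree and raises the number of variables.

\begin{lemma}[Degree reduction]\label{lem:degree}
If $d=2^he$ and $\bar n=(2nd)^{11}$, then $s(n,d)\le27\,\bar n\cdot s(n,e)\cdot s(\bar n,2^h)$.
\end{lemma}

Used alone, this recurrence pays a power of $n$ at each of about $\log d$ nested levels. The second recurrence removes this loss and is the main technical contribution.

\begin{lemma}[Main; Variable reduction]\label{lem:variables}
There is an absolute constant $c\ge4$ such that for $n\ge(2d)^c$ and $n'=\lfloor n^{1/4}\rfloor$,
\[
s(n,d)\le n^c\cdot s\bigl(n',\lfloor\log d\rfloor+1\bigr)\cdot
\max_{\substack{d_1,d_2\le d\\ d_1d_2\le cd}}s(n',d_1)\,s(n',d_2)\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\delta=\log d$ and put
\[
\phi(\delta)=\delta\log(2+\delta)\,,\qquad
\psi(\delta)=\phi(\log(1+\delta))+\log c\cdot\log(2+\delta)\,.
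\]
Choose a constant $d_0\ge8$ such that $\psi(\delta)\le\delta/3200$ and $2\phi(\delta/2+1)\le\phi(\delta)-\delta/2$ whenever $d\ge d_0$. Set $A=\max(8c,2d_0)$ and $B=400cA$. We show by induction on $d$, and for fixed $d$ on $n\ge2$, that
\begin{equation}\label{eq:solution}
\log s(n,d)\le A\log n+B\phi(\delta)\,.
\end{equation}
For $d\le d_0$ this follows from $s(n,d)\le dn^d$. Let $d>d_0$.

If $n\ge(2d)^c$, then Lemma~\ref{lem:variables} gives
\[
\log s(n,d)\le\bigl(c+\tfrac34A\bigr)\log n+B\phi(\delta)+B\psi(\delta)\,.
\]
This implies \eqref{eq:solution}, because $c\le A/8$ and $B\psi(\delta)\le Ac\delta/8\le\frac A8\log n$.

If $n<(2d)^c$, put $h=\lceil\delta/2\rceil$, so that $2^h<d\le4^h\le4d$. Apply Lemma~\ref{lem:degree} in degree $4^h$ with $e=2^h$. Here $\log(27\bar n)\le100c\delta$, so
\[
\log s(n,d)\le A\log n+200cA\delta+2B\phi(\delta/2+1)\le A\log n+B\phi(\delta)\,.
\]

Now let $V$ be the space of affine forms in $X_1,\dots,X_n$, and let $s=s(n+1,d)$. Extend $\Phi$ to all polynomials by discarding the monomials outside its domain. Some $f_0$ of $V$-size at most $s$ attains a third of the maximum rank. Let $f$ be the part of $f_0$ in the domain of $\Phi$. Since $\deg f_0\le s$, interpolation writes $f$ as a linear combination of $s+1$ polynomials $f_0(\tau X)$ with $\tau\in\F$. Thus $F(f)\le(2n+1)s(s+1)$, and \eqref{eq:solution} completes the proof.
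\end{proof}

To see why Lemma~\ref{lem:variables} should hold, consider a lopsided flattening~\cite{LST21}. Each of its $d$ modes has a signed \emph{weight}. The absolute value of the weight is the logarithm of the dimension of the mode, and the sign tells whether the mode indexes rows or columns. If a few modes have weights that nearly cancel, then only a few polynomials on these modes are needed, and these can serve as new variables. When no such group remains, the leftover modes lean to one sign. Their weight is then balanced by that of the new variables, and a few leftover modes at a time can be cancelled against a proportional share of the new variables.

An arbitrary rank method has no such weights. In Section~\ref{sec:variables} we create them by substituting rectangular matrices for the modes. This rests on an inequality for walks through the bipartitions of the modes (Lemma~\ref{lem:walk}), which we prove in Section~\ref{sec:walks} together with Lemma~\ref{lem:degree}. Section~\ref{sec:twoslice} proves Theorem~\ref{thm:twoslice}. We make no attempt to optimize constants.

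\subsection*{Related Work}
The closest work is~\cite{EGOW18}, which treats tensor rank and Waring rank. Garg, Makam, Oliveira and Wigderson~\cite{GMOW19} extend it to maps into tensors of higher order, and Buczy\'nski~\cite{Buc26} gives a general geometric account through cactus varieties. The Schur complement step in Lemma~\ref{lem:walk} is a two-mode form of the decomposition in~\cite{EGOW18}; see also Moshkovitz and Zhu~\cite{MZ26}.

For stronger models, the published barriers known to us either concern particular maps or are conditional. Particular maps include shifted partial derivatives~\cite{ELSW18,GL19}, coefficient matrices of multilinear polynomials~\cite{RY08}, and lopsided flattenings~\cite{LST22}. The preprint~\cite{NWLB26}, which reports general circuit lower bounds for the Nisan--Wigderson polynomial, likewise notes that ordinary cut ranks cannot certify them. The conditional barriers are those of algebraic natural proofs~\cite{FSV18,GKSS17}. For tensor lower bounds that go beyond linear maps, see Lovitz~\cite{Lov26}. The hyperclique conjecture, which motivated~\cite{BKW26}, has since been refuted~\cite{ALPPW26,CIMY26,Fis26}.

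Two further ideas are borrowed. Signed weights and their cancellation along a formula come from~\cite{LST21,LST22}. Lemma~\ref{lem:partition} is modelled on strong subadditivity of quantum entropy~\cite{LR73}, and its proof adapts Petridis's argument for Pl\"unnecke's inequality~\cite{Pet12}.

\section{Covers, Walks, and Degree Reduction}\label{sec:walks}

This section gives two ways to amplify a weak domination, proves the walk inequality, and derives Lemma~\ref{lem:degree}.

\subsection*{Preliminaries---pairs, residuals, and covers}
Let $\Phi$ take values in $\Hom(M,N)$. A \emph{pair} $(K,C)$ consists of subspaces $K\subseteq M$ and $C\subseteq N$. Its \emph{size} is $\codim K+\dim C$. Its \emph{residual} $\Phi_{K,C}$ is the induced rank method with values in $\Hom(K,N/C)$. The pair \emph{covers} $X$ if $\Phi(X)K\subseteq C$.

Finitely many pairs have a common refinement $(\bigcap K_i,\sum C_i)$, whose size is at most the sum of their sizes. It follows that $\nu_\Phi(X)$ is subadditive in $\Phi$ and in $X$. It is unchanged by transposing $\Phi$ or by replacing $X$ with its span. For every pair,
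\begin{equation}\label{eq:residual}
\nu_\Phi(X)\le\codim K+\dim C+\nu_{\Phi_{K,C}}(X)\,.
\end{equation}
When $X$ is the whole domain, we write $\nu(\Phi)$. Domination is preserved when a linear map is applied to both sets.

For $A,B\in\Hom(M,N)$ and all but finitely many $\tau\in\F$,
\begin{equation}\label{eq:perturb}
\rk(A+\tau B)\ge\rk A+\rk\bigl(B\colon\ker A\to N/\im A\bigr)\,.
\end{equation}
To see this, write $A=\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$, divide the second block column of $A+\tau B$ by $\tau$, and set $\tau=0$. In particular, if $A$ has maximum rank in $\Phi(U)$ for a subspace $U$, then $(\ker A,\im A)$ covers $U$. This observation goes back to Flanders~\cite{Fla62}, and it gives $\nu_\Phi(U)\le2\rk_\Phi(U)$.

\subsection*{Amplification}

\begin{lemma}[Summation]\label{lem:sum}
Suppose that $X_i$ $\gamma$-dominates $U_i$ for $1\le i\le m$, and let $t\ge1$ be an integer. Then the linear combinations that use $t$ elements from each $X_i$ $(2+\gamma/t)$-dominate $U_1+\dots+U_m$.
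\end{lemma}

\begin{proof}
Start from $(K,C)=(M,0)$ and perform $t$ rounds for each $i$. In a round, choose $x\in X_i$ that maximizes the rank of $\Phi_{K,C}(x)$. Replace $(K,C)$ by $(\ker\Phi_{K,C}(x),\,C+\Phi(x)K)$. Let $r$ be the sum of the ranks over all rounds. Applying \eqref{eq:perturb} from the last round to the first gives a linear combination of the chosen elements with rank at least $r$.

The final pair has size $2r$. In its residual, the maximum rank on $X_i$ is at most the average of the $t$ ranks recorded for $X_i$. Hence \eqref{eq:residual} gives $\nu_\Phi(\sum_iU_i)\le2r+\gamma r/t$.
\end{proof}

Lemma~\ref{lem:sum} loses a constant factor, which is too much for a process with $d$ steps. If we keep the whole span and measure it by $\nu$, the loss can be made small at polynomial cost.

\begin{lemma}[Amplification for spans]\label{lem:amplify}
Let $U$ be a subspace, and let $\mathcal W$ be a family of subspaces with prices in a finite subset of $(0,1]$. Suppose that for every rank method $\Psi$ some $W\in\mathcal W$, of price $\pi$, has $\nu_\Psi(W)\ge\pi\,\nu_\Psi(U)$. Then for every $\Phi$ and every integer $k\ge5$, there are members of $\mathcal W$ of total price at most $13k^4$ whose sum $B$ satisfies $\nu_\Phi(B)\ge(1-5/k)\,\nu_\Phi(U)$.
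\end{lemma}

\begin{proof}
Put $D=\nu_\Phi(U)$. For $0\le i\le k+1$ let $\lambda_i=1+i/k^2\le1+2/k$, and let $\nu_i(B)$ be the minimum of $\lambda_i\codim K+\dim C$ over the covers of $B$. Start from $B=0$ and repeat the following step while $\nu_\Phi(B)<(1-5/k)D$.

Let $(K_i,C_i)$ attain $\nu_i(B)$. The sizes of the $k$ pairs $(K_{i-1},C_{i+1})$, $1\le i\le k$, sum to at most $(k+2)(1+2/k)\nu_\Phi(B)$. So one of them has size at most
\[
(1+2/k)^2(1-5/k)D\le(1-1/k)D\,.
\]
Its residual $\Psi$ has $\nu_\Psi(U)\ge D/k$ by \eqref{eq:residual}. Choose $W$ of price $\pi$ with $\nu_\Psi(W)\ge\pi D/k$. Let $(K,C)$ attain $\nu_i(B+W)=\nu_i(B)+\eta$.

Covers of $B$ are closed under componentwise sums and under componentwise intersections. Put $a=\dim K_{i-1}/(K_{i-1}\cap K)$ and $b=\dim C_{i-1}/(C_{i-1}\cap C)$. Comparing the cover $(K\cap K_{i-1},C\cap C_{i-1})$ with $\nu_{i-1}(B)$ gives $b\le\lambda_{i-1}a$. Comparing $(K+K_{i-1},C+C_{i-1})$ with $\nu_i(B)$ gives
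\[
\eta\ge\lambda_ia-b\ge a/k^2\,.
\]
Likewise put $a'=\dim K/(K\cap K_{i+1})$ and $b'=\dim C/(C\cap C_{i+1})$. Comparing $(K+K_{i+1},C+C_{i+1})$ with $\nu_{i+1}(B)$ gives $\lambda_{i+1}a'\le b'$. Comparing $(K\cap K_{i+1},C\cap C_{i+1})$ with $\nu_i(B)$ gives
\[
\eta\ge b'-\lambda_ia'\ge b'/(3k^2)\,.
\]
The pair $(K\cap K_{i-1},C+C_{i+1})$ shows that $\nu_\Psi(W)\le a+b'\le4k^2\eta$. Thus $\eta\ge\pi D/(4k^3)$. Replace $B$ by $B+W$.

The potential $\sum_{i=1}^k\nu_i(B)$ grows by at least $\eta$ in this step, and it is at most $3kD$ before every step. So the process stops, and all steps but the last have total price at most $12k^4$.
\end{proof}

\subsection*{Walks through Bipartitions}
Let $\Psi$ be a rank method on a tensor product $P_1\otimes\dots\otimes P_m$ of nonzero finite-dimensional spaces, called \emph{modes}. For $I\subseteq[m]=\{1,\dots,m\}$ write $P_I=\bigotimes_{i\in I}P_i$, with $P_\emptyset=\F$, and write $\bar I=[m]\setminus I$. The \emph{width} $w_I(\Psi)$ is the least $k$ for which there is a factorization
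\[
\Psi(p\otimes q)=\Psi''(q)\,\Psi'(p)\qquad(p\in P_I,\ q\in P_{\bar I})
\]
with $\Psi'(p)\colon M\to\F^k$ linear in $p$ and $\Psi''(q)\colon\F^k\to N$ linear in $q$. Width is subadditive in $\Psi$ and does not increase in a residual. If $J\subseteq I$, then expanding in a basis of $P_{I\setminus J}$ shows that $w_I$ and $w_J$ are within a factor $\dim P_{I\setminus J}$ of each other.

\begin{lemma}[Widths of a partition]\label{lem:partition}
If the disjoint sets $I_1,\dots,I_r$ have union $[m]$, then $\nu(\Psi)\le\sum_iw_{I_i}(\Psi)$.
\end{lemma}

\begin{proof}
After merging modes we may assume that $I_i=\{i\}$ and $r=m$. For $v\in M$ and $p\in P_I$, let $pv\in\Hom(P_{\bar I},N)$ be the map $q\mapsto\Psi(p\otimes q)v$. Elements of the other modes act on $pv$ by contraction, and these actions commute. For a subspace $K\subseteq M$, let $P_IK$ be the span of all $pv$ with $p\in P_I$ and $v\in K$. Then $\dim P_iM\le w_{\{i\}}(\Psi)$.

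Choose $K$ to minimize $\codim K+\sum_i\dim P_iK$. For every $K'\subseteq K$ and every $i$, minimality gives
\begin{equation}\label{eq:minimal}
\dim(P_iK/P_iK')\le\dim(K/K')\,.
\end{equation}
We claim that $\dim P_{I\cup\{i\}}K\le\dim P_IK$ whenever $I\ne\emptyset$ and $i\notin I$. Let $p_1,p_2,\dots$ be a basis of $P_I$. Put $E_h=p_1K+\dots+p_hK$ and $K_h=\{v\in K:p_hv\in E_{h-1}\}$, so that $E_h/E_{h-1}\cong K/K_h$. We have $P_iE_h=P_iE_{h-1}+p_h(P_iK)$ and $p_h(P_iK_h)\subseteq P_iE_{h-1}$. By \eqref{eq:minimal},
\[
\dim(P_iE_h/P_iE_{h-1})\le\dim(P_iK/P_iK_h)\le\dim(E_h/E_{h-1})\,.
\]
Summing over $h$ proves the claim.

The cover $(K,P_{[m]}K)$ therefore has size at most $\codim K+\dim P_1K$. By the choice of $K$, this is at most $\sum_i\dim P_iM$.
\end{proof}

For a rank method $\Phi$ on $P_{[m]}$, let $\rho(I)$ be the maximum rank of $\Phi(p\otimes q)$ over $p\in P_I$ and $q\in P_{\bar I}$. We call such a tensor $p\otimes q$ a \emph{product across} $I$. The \emph{cost} of a step from $I$ to $J$ is
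\[
\dim P_{I\setminus J}\cdot\rho(I)+\dim P_{J\setminus I}\cdot\rho(J)\,.
\]

\begin{lemma}[Walk inequality]\label{lem:walk}
Let $I_0,\dots,I_\ell\subseteq[m]$ with $\ell\ge1$, and suppose that some of these sets are disjoint with union $[m]$. If the $\ell$ steps from $I_i$ to $I_{i+1}$ have total cost $\Delta$, then $\nu(\Phi)\le6\Delta$.
\end{lemma}

\begin{proof}
Fix a set $I$, and let $p_0\otimes q_0$ attain $\rho(I)$. Choose bases in which $\Phi(p_0\otimes q_0)$ is an identity block padded with zeros. The matrix $X=\Phi((p_0+\sigma p)\otimes(q_0+\tau q))$ has rank $\rho(I)$ over $\F(\sigma,\tau)$, because $\F$ is infinite. Hence its blocks satisfy $X_{22}=X_{21}X_{11}^{-1}X_{12}$ as power series. The coefficient of $\sigma\tau$ reads
\[
\Phi(p\otimes q)_{22}=\Phi(p_0\otimes q)_{21}\,\Phi(p\otimes q_0)_{12}+\Phi(p\otimes q_0)_{21}\,\Phi(p_0\otimes q)_{12}\,.
\]
So in the residual of a pair of size $2\rho(I)$ we have $\Phi=A+B$, with $w_I(A)\le\rho(I)$ and $w_{\bar I}(B)\le\rho(I)$.

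Do this for every $I_i$ and take the common refinement of the pairs. Its size is at most $2\sum_i\rho(I_i)\le2\Delta$. In its residual we have decompositions $\Phi=A_i+B_i$ for all $i$ at once.

Let $\Delta_i$ be the cost of the step from $I_i$ to $I_{i+1}$, and put $J=I_i\cap I_{i+1}$. Consider
\[
A_i-A_{i+1}=B_{i+1}-B_i\,.
\]
The left side has $w_J\le\Delta_i$, and the right side has $w_{\bar J}\le\Delta_i$. By Lemma~\ref{lem:partition}, this difference has a cover of size at most $2\Delta_i$. Refining by all these covers adds at most $2\Delta$ to the size. In the new residual, all $A_i$ equal one map $A$ and all $B_i$ equal one map $B$.

Finally, apply Lemma~\ref{lem:partition} to $A$ and to the transpose of $B$, using the partition that occurs on the walk. This gives $\nu(A)\le\Delta$ and $\nu(B)\le\Delta$, and \eqref{eq:residual} finishes the proof.
\end{proof}

\subsection*{Degree Reduction}

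\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Put $k=nd$. For $0\le i\le h$, let $\mathcal M_i$ be the space of $k\times k$ matrices over $V^{2^ie}$.

Let $i\ge1$ and $g=2^{i-1}e$. Pull a rank method back from $\mathcal M_i$ to $\F^k\otimes V^{\otimes2g}\otimes\F^k$. Start a walk at the set that consists of the row mode and the first $g$ copies of $V$. Exchange these copies for the other $g$ copies one at a time, and then exchange the row mode for the column mode. The last set is the complement of the first.

By commutativity, every product across a set on this walk maps to an outer product of a column and a row over $V^g$. Since $2gn+2k\le3k$, Lemma~\ref{lem:walk} shows that these outer products $18k$-dominate $\mathcal M_i$. By Lemma~\ref{lem:sum} with $t=k$, the products $GG'$ with $G,G'\in\mathcal M_{i-1}$ $20$-dominate $\mathcal M_i$.

Let $X_i$ be the set of all $k\times k$ matrices over $E^{2^i}$, where $E$ ranges over the spaces spanned by $1$ and at most $360^ik^2$ elements of $V$-size at most $3s(n,e)$. We claim that $X_i$ $3$-dominates $\mathcal M_i$. For $i=0$, apply Lemma~\ref{lem:sum} to the $k^2$ entries with $t=3$. For $i\ge1$, note that $GG'$ is linear in each factor. We may thus replace first $G$ and then $G'$ by members of $X_{i-1}$, losing a factor of at most $3$ in rank each time. The resulting products $180$-dominate $\mathcal M_i$. Linear combinations of $180$ of them $3$-dominate $\mathcal M_i$ and lie in $X_i$.

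Given a rank method $\Phi$ on the algebra, apply the claim to $G\mapsto\Phi(G_{11})$. We obtain a space $E$ with $\nu_\Phi(E^{2^h})\ge\nu_\Phi(V^d)/3$. It is spanned by at most $n^2d^{11}+1\le\bar n$ elements of $V$-size at most $3s(n,e)$. Hence some element of $V$-size at most $3\bar n\,s(n,e)\,s(\bar n,2^h)$ has rank at least $\nu_\Phi(V^d)/9$. Lemma~\ref{lem:sum} with $t=9$ completes the proof.
\end{proof}

\section{Weights and Variable Reduction}\label{sec:variables}

This section proves Lemma~\ref{lem:variables}. We first attach weights to the modes of an arbitrary rank method. We then use them to remove one factor from $V^j$, and finally we iterate this step.

\subsection*{Tests and Weights}
Let $\Phi$ be a rank method on $U_1\otimes\dots\otimes U_r$. For a $p\times q$ matrix $G$ with entries in this space, $\Phi(G)$ denotes the block matrix obtained by applying $\Phi$ to each entry. Every cover $(K,C)$ of the domain gives
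\begin{equation}\label{eq:block}
\rk\Phi(G)\le q\codim K+p\dim C\,.
\end{equation}
A \emph{test} consists of a $p_i\times q_i$ matrix $G_i$ over $U_i$ for each $i$, such that $t_i=\log(q_i/p_i)$ is an integer. We call $t_i$ the \emph{weight} of the mode $U_i$. The \emph{value} of the test is
\[
\rk\Phi(G_1\otimes\dots\otimes G_r)\Big/\sqrt{\textstyle\prod_ip_iq_i}\,,
\]
where $\otimes$ is the Kronecker product. We can \emph{merge} two modes by taking the Kronecker product of their matrices. This adds their weights and keeps the value.

\begin{lemma}[Properties of tests]\label{lem:tests}
Consider a test of value $v>0$.
\begin{enumerate}
\item If it has two modes, of weights $t$ and $-t$, then $\rk\Phi(u_1\otimes u_2)\ge2^{-|t|}v/4$ for some $u_1\in U_1$ and $u_2\in U_2$.
\item If its weights sum to zero and $\Phi$ takes values in $D\times D$ matrices, then $2^{|t_i|}\le\dim U_i\cdot D/v$ for every $i$.
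\item If it has one mode, of weight $t$, then for all integers $a,b\ge0$ with $b-a=t$, some $2^a\times2^b$ matrix has value at least $v/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:block}, every rank method $\Psi$ on a space $U$ satisfies $\rk\Psi(G)\le2\max(p,q)\rk_\Psi(U)$ for $G\in U^{p\times q}$. Apply this to each mode in turn, and use $\max(p_i,q_i)=2^{|t|/2}\sqrt{p_iq_i}$.

(2) By symmetry assume $t_i\ge0$. After invertible scalar column operations, $G_i$ has at most $p_i\dim U_i$ nonzero columns. Then at most a fraction $2^{-t_i}\dim U_i$ of the $D\prod_jq_j$ columns of the block matrix are nonzero. Since $\prod_jp_j=\prod_jq_j$, we get $v\le2^{-t_i}\dim U_i\cdot D$.

(3) By symmetry assume $t\ge0$, and put $q=2^t$. Choose $u_1,\dots,u_q$ one after another, each maximizing the dimension of the sum of the images of the $\Phi(u_i)$ chosen so far. Let $C_0$ be the final sum and $r=\dim C_0$. The row $(u_1,\dots,u_q)$ has value $r/\sqrt q$, and so do its block-diagonal repetitions.

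Modulo $C_0$, every $\Phi(u)$ has rank at most $r/q$. By Flanders's observation there is a cover with $\codim K\le r/q$ and $\dim C\le2r$. By \eqref{eq:block}, every $p\times pq$ matrix has rank at most $3pr$. Hence $v\le3r/\sqrt q$.
\end{proof}

The next lemma is a partial converse to merging. Its two parts are an averaging principle and an intermediate value principle for weights.

\begin{lemma}[Splitting a mode]\label{lem:split}
Suppose that a test has value $v>0$ and a mode $U=P_1\otimes\dots\otimes P_m$ of weight $t$. In each of the following ways, $U$ can be replaced by two modes $P_I$ and $P_{\bar I}$ of weights $\theta$ and $t-\theta$, with the other modes and their weights unchanged.
\begin{enumerate}
\item For some singleton $I$ and some $\theta\le\lceil t/m\rceil$, with value at least $v/O\bigl(m(|t|+\log(2m\dim U))\bigr)$. The same holds with the requirement $\theta\ge\lfloor t/m\rfloor$ instead.
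\item For any prescribed integer $\theta$ between $0$ and $t$ and some $I=\{1,\dots,i\}$ with $0\le i\le m$, with value at least $v/O(|t|+m\max_j\dim P_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fixing the matrices of the other modes gives a rank method on $U$ alone. So we may assume that $U$ is the only mode.

For $b-a=t$, let $\tilde\Phi$ be the rank method $G\mapsto\Phi(G)$ on $2^a\times2^b$ matrices over $U$. Its modes are $P_1,\dots,P_m$, together with $a$ \emph{row bits} and $b$ \emph{column bits}, each of dimension two. The weight of a set of bits is its number of column bits minus its number of row bits. A product across a set of modes is then a test with two modes, whose weights are those of the bits on the two sides. By Lemma~\ref{lem:tests}(3), $\nu(\tilde\Phi)\ge2^{(a+b)/2}v/3$. It thus suffices to bound $\nu(\tilde\Phi)$ by the stated factor times $\rho$, the largest rank of a product across a set of the required kind.

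(1) Put $u=\dim U$, and take $\min(a,b)=h=\lceil\log(48mu^2)\rceil$. Partition the bits into sets $Q_1,\dots,Q_m$ of weight at most $\lceil t/m\rceil$ each: put $h$ row bits and $h$ column bits into $Q_1$, and spread the other $|t|$ bits evenly. Let $R$ be the set of all row bits.

For $i=1,\dots,m$, walk from $\{P_i\}\cup R$ to $\{P_i\}\cup Q_i$, removing one row bit or adding one column bit at each step, and return along the same path. If $i<m$, then exchange $P_i$ for $P_{i+1}$. The weight increases on the way out, so every set on the walk is of the required kind. The sets $\{P_i\}\cup Q_i$ partition the modes.

The steps that move a bit cost at most $6m(a+b)\rho$ in total. A product across $\{P_i\}\cup R$ is a column over $P_i$ times a row over the other factors of $U$. Scalar row and column operations reduce it to a $u\times u$ matrix padded with zeros. Its rank is therefore at most $2ur$, where $r=\rk_\Phi(U)$, and the exchanges cost at most $4mu^2r$ in total. Lemma~\ref{lem:walk} gives
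\[
\nu(\tilde\Phi)\le36m(a+b)\rho+24mu^2r\,.
\]
A diagonal matrix shows that $\nu(\tilde\Phi)\ge2^hr\ge48mu^2r$. Hence $\nu(\tilde\Phi)\le72m(2h+|t|)\rho$. Transposition gives the second assertion.

(2) By symmetry assume $t\ge0$, and take $a=0$. Split the $t$ column bits into a set $Q$ of size $\theta$ and its complement $Q'$. Moving one mode at a time, walk along
\[
Q'\ \longrightarrow\ Q\cup Q'\ \longrightarrow\ Q\ \longrightarrow\ Q\cup\{P_1,\dots,P_m\}\,,
\]
adding $P_1,\dots,P_m$ in order on the last leg. The first and last sets are complementary, and the sets on the last leg are of the required kind.

If a set $J$ consists of bits only, then $\rho(J)$ is the maximum rank of $\Phi$ on rows of length $2^{t-|J|}$. This does not increase with $|J|$. Every set on the first two legs contains $Q$ or $Q'$, and $\rho(Q),\rho(Q')\le\rho$. So $\rho(J)\le\rho$ throughout the walk. Lemma~\ref{lem:walk} gives $\nu(\tilde\Phi)\le6(3t+2m\max_j\dim P_j)\rho$.
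\end{proof}

\subsection*{Removing One Factor}
In the next lemma, $Z$ holds the new variables and $Y$ holds the part of the computation that is already finished.

\begin{lemma}[One step]\label{lem:step}
There is an absolute integer constant $c_0$ with the following property. Let $n\ge(2d)^{c_0}$, $c_0\le j\le d$ and $0\le k\le d$, and put $b_j=\min(d,\lceil c_0d/j\rceil)$. Let $V,Y,Z$ be subspaces of a commutative algebra that contain $1$ and have dimension at most $n$. Then for every rank method $\Phi$, with $\nu=\nu_\Phi(YV^jZ^k)$, one of the following holds.
\begin{enumerate}
\item There are $z\in V^{c_0}$ and $g\in YV^{j-1}Z^k$ with $\rk\Phi(zg)\ge n^{-1/40}\nu$.
\item There are $y\in YV^{c_0}Z^{b_j}$ and $g\in V^{j-1}Z^k$ with $\rk\Phi(yg)\ge n^{-1/40}\nu/\dim Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\nu>0$ and $c_0\ge4\cdot10^6$, and put $H=\log n$. Pull $\Phi$ back to $Y\otimes V^{\otimes j}\otimes Z^{\otimes k}$, and let $D\ge\nu/2$ be its maximum rank. Restrict $\Phi$ to a $D\times D$ submatrix that is nonsingular at some point. This point is a test with one mode, weight zero and value $D$.

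We will apply Lemma~\ref{lem:split}(1) at most $402$ times. As long as the value is at least $D/n$, Lemma~\ref{lem:tests}(2) shows that
\begin{equation}\label{eq:weights}
\text{a mode made of $r$ of the factors $Y,V,Z$ has weight at most $(r+1)H$ in absolute value.}
\end{equation}
Each application therefore loses a factor $(2dH)^{O(1)}$, with an exponent independent of $c_0$. For large enough $c_0$, the value stays at least $n^{-1/100}D$ through all these applications.

Two applications separate the modes $Y$, $V^{\otimes j}$ and $Z^{\otimes k}$. Call their weights $t_Y$, $T$ and $t_Z$. They sum to zero, and $|t_Y|\le2H$.

\emph{Case 1: $|T|\le jH/400$.} We split off copies of $V$ one at a time, at most $400$ times. Let $\sigma$ be the total weight of the copies split off so far. We maintain $|\sigma|\le2H$. The remaining copies number at least $j/2$ and have total weight $T-\sigma$. Their average weight, rounded either way, is thus at most $H/200+4H/j+1\le H/100$ in absolute value.

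By Lemma~\ref{lem:split}(1), we can split off a copy of weight $\theta\le H/100$ if $\sigma\ge0$, and a copy of weight $\theta\ge-H/100$ if $\sigma<0$. If $|\theta|\le H/100$, we stop. Otherwise $\theta$ is negative when $\sigma\ge0$ and positive when $\sigma<0$. Since $|\theta|\le2H$ by \eqref{eq:weights}, the invariant persists. If we never stop, then two of the $401$ values taken by $\sigma$ differ by at most $H/100$.

In either event, a nonempty set of at most $400$ copies of $V$ has total weight at most $H/100$ in absolute value. Merge these copies into one mode and everything else into another. Lemma~\ref{lem:tests}(1) gives a product of rank at least $n^{-1/50}D/4\ge n^{-1/40}\nu$. Since $1\in V$, this proves~(1).

\emph{Case 2: $|T|>jH/400$.} By symmetry assume $T>0$. Divide the copies of $V$ into $\lfloor j/1200\rfloor$ nonempty groups of at most $2400$ copies each. By Lemma~\ref{lem:split}(1), we can split off a group of weight at least $3H-1\ge2H$. Merge it with $Y$. By \eqref{eq:weights}, the merged mode has a weight $t_0$ with $0\le t_0\le2403H$.

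Next, $t_Z=-T-t_Y\le-jH/800$. Divide the copies of $Z$ as evenly as possible into $\lfloor j/(2\cdot10^6)\rfloor$ groups, where an empty group is a factor $\F$. Each group has at most $b_j$ copies. By Lemma~\ref{lem:split}(1), we can split off a group of weight at most $-2500H+1\le-t_0$. By Lemma~\ref{lem:split}(2), we can split off from this group a part of weight exactly $-t_0$. This last step loses a factor of at most $(2dH)^{O(1)}\dim Z$.

Merge this part with the mode of weight $t_0$, and merge everything else into a second mode. Both modes have weight zero. For large enough $c_0$, Lemma~\ref{lem:tests}(1) now gives~(2).
\end{proof}

\subsection*{Variable Reduction}

\begin{proof}[Proof of Lemma~\ref{lem:variables}]
We take $c$ large compared with $c_0$, and ``size'' means $V$-size. Define $b_j$ as in Lemma~\ref{lem:step} for all $1\le j\le d$. Fix a rank method $\Phi$.

We maintain a subspace $Z\subseteq V^{c_0}$ and a list $y_1,y_2,\dots$ that spans a subspace $Y$. Initially $Z=\F\cdot1$, and the list consists of $y_1=1$. We will keep $\dim Z\le n^{1/20}$, and the list will never have more than $n^{1/10}$ elements.

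Every element of $Z$ has size at most $c_0n^{c_0}$. Hence $Z^b$ is $3$-dominated by elements of size at most $c_0n^{c_0}s(n',b)$. The space $YV^{c_0}Z^b$ is the sum of the spaces $y_i\mu Z^b$, where $\mu$ ranges over at most $n^{c_0}$ products of basis elements of $V$. By Lemma~\ref{lem:sum} with $t=3$, it is $3$-dominated by the elements
\begin{equation}\label{eq:special}
\sum_iy_i\lambda_i\qquad\text{with every $\lambda_i$ of size at most $n^{c_1}s(n',b)$}\,,
\end{equation}
where $c_1$ depends only on $c_0$. Call these elements \emph{$b$-special}.

\emph{Removing the old variables.} For $j=d,d-1,\dots,c_0$, apply Lemma~\ref{lem:amplify} with parameter $10d$ to $U=YV^jZ^{d-j}$ and the following family:
\begin{itemize}
\item the spaces $zYV^{j-1}Z^{d-j}$ with $z\in V^{c_0}$, at price $n^{-1/40}$;
\item the spaces $yV^{j-1}Z^{d-j}$ with $y$ $b_j$-special, at price $n^{-3/40}/3$.
\end{itemize}
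The hypothesis holds by Lemma~\ref{lem:step}. In its second outcome we fix $g$ and replace $y$ by a $b_j$-special element, which loses a factor of at most $3$.

Add the selected elements $z$ to $Z$, and append the selected elements $y$ to the list. All selected spaces lie in the updated space $YV^{j-1}Z^{d-j+1}$. So $\nu_\Phi$ of this space is at least $(1-\frac1{2d})\nu_\Phi(U)$. Over all steps we add $O(d^5n^{1/40})$ elements to $Z$ and $O(d^5n^{3/40})$ elements to the list. For large $c$ this respects the two bounds.

At the end we have $\nu_\Phi(YV^{c_0}Z^d)\ge\nu_\Phi(V^d)/2$. This also holds when $d<c_0$ and no step is taken. Hence some $d$-special element $f_0$ has $\rk\Phi(f_0)\ge\nu_\Phi(V^d)/6$. Append $f_0$ to the list and regard this as step $j=1$, noting that $b_1=d$. Let $m\le n^{1/10}$ be the final length of the list.

\emph{Building a formula.} Define an $m\times m$ matrix $T_j$ for each $1\le j\le d$ as follows. Start from the identity matrix. In the column of each list element created at step $j$, insert its coefficients $\lambda_i$ from \eqref{eq:special}. The first row of $T_dT_{d-1}\cdots T_j$ then consists of the list after step $j$, followed by zeros. In particular, $f_0$ is the $(1,m)$ entry of $T_d\cdots T_1$.

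Put $r=\lfloor\log d\rfloor+1$. For $0\le i<r$, let $G_i$ be the product of those $T_j$ with $2^i\le j<2^{i+1}$, in the same order. Let $E_i$ be spanned by $1$ and the entries of these $T_j$. This is a spanning set of at most $dm^2+1\le n'$ elements, so every element of $E_i$ has size at most $n^{c_1+1}s(n',b_{2^i})$. The entries of $G_i$ lie in $E_i^{2^i}$. By Lemma~\ref{lem:sum}, the space of $m\times m$ matrices over $E_i^{2^i}$ is $3$-dominated by matrices whose entries have size at most
\[
\Sigma=3n^{c_1+1}\max_{0\le i<r}s(n',2^i)\,s(n',b_{2^i})\,.
\]

The $(1,m)$ entry of $G_{r-1}\cdots G_0$ is linear in each factor. Replace the factors one at a time by matrices with entries of size at most $\Sigma$. This loses a factor of at most $3^r\le3d^2$ in rank. The resulting entry lies in $E^r$, where $E$ is spanned by $1$ and the new entries. This spanning set has at most $rm^2+1\le n'$ elements. Hence some element of size at most $n'\,\Sigma\,s(n',r)$ has rank at least $\nu_\Phi(V^d)/(54d^2)$.

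Since $\Phi$ was arbitrary, Lemma~\ref{lem:sum} gives $s(n,d)\le54d^2n'\,\Sigma\,s(n',r)$. Finally, $2^i\le d$, $b_{2^i}\le d$ and $2^ib_{2^i}\le(c_0+1)d$. This proves the lemma for large enough $c$.
\end{proof}

\section{A Linear Barrier for Two-Slice Rank}\label{sec:twoslice}

This section proves Theorem~\ref{thm:twoslice}. A walk through pairs of modes reduces it to the case $d=3$ of Theorem~\ref{thm:egow}.

\begin{proof}[Proof of Theorem~\ref{thm:twoslice}]
Let $X$ be the set of products across the sets $\{i,i+1\}$ for $1\le i<d$. Take any rank method $\Psi$ on $(\F^m)^{\otimes d}$, and consider the walk
\[
\{1\},\ \{1,2\},\ \{2,3\},\ \dots,\ \{d-1,d\}\,.
\]
It contains a partition of $[d]$ for either parity of $d$. A product across $\{1\}$ is a sum of $m$ elements of $X$, so every step costs at most $2m\rk_\Psi(X)$. By Lemma~\ref{lem:walk}, $X$ $12dm$-dominates the whole space. By Lemma~\ref{lem:sum}, some sum $f_0$ of $12dm$ elements of $X$ has $\rk\Phi(f_0)\ge\nu(\Phi)/3$.

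Suppose that $r_i$ of the summands belong to the pair $\{i,i+1\}$, and write their sum as $f_i=\sum_{l=1}^{r_i}q_l\,g_l$ with $q_l$ on the modes $i$ and $i+1$. The rule $e_l\otimes\alpha\otimes\beta\mapsto\Phi(\alpha\beta g_l)$ defines a rank method on $\F^{r_i}\otimes\F^m\otimes\F^m$. It has rank at most $\rho$ on rank-one tensors, and $\Phi(f_i)$ lies in its image. Padding to side $\max(r_i,m)$ and applying Theorem~\ref{thm:egow} gives $\rk\Phi(f_i)\le8(r_i+m)\rho$. Therefore, for every tensor $f$,
\[
\rk\Phi(f)\le\nu(\Phi)\le3\rk\Phi(f_0)\le24\sum_{i=1}^{d-1}(r_i+m)\rho\le312\,dm\,\rho\,.\qedhere
\]
\end{proof}

\end{document}
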